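\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,dsfont}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dH}{\Delta\mathscr H}
\newcommand{\lh}{\lambda^{\mathrm{hard}}}
\newcommand{\ls}{\lambda^{\mathrm{soft}}}
\newcommand{\lo}{\lambda^{\mathrm{loo}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Sharp discordance rates for $k$-NN gating at every vocabulary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

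\begin{abstract}
Biau and Boyer found the limit of the change in discordance when an oracle gate chooses between a language model and a $k$-NN retriever. We remove their smoothness assumption and show that the convergence cannot be uniform for their hard gate. For the soft gate, and for a leave-one-out gate that needs no oracle, we obtain a deterministic equivalent whose error with $C$ labels is of order $\sqrt{\log\min(C,k)/k}$ plus the retrieval bias, uniformly over distributions and positive language models. For the soft gate both terms are optimal, including the logarithm.
\end{abstract}

\section{Introduction}
Retrieval-augmented generation (RAG) corrects a frozen language model (LM) with examples found in an external memory \citep{lewis2020}. In its simplest form, it mixes the LM prediction with the label frequencies of the $k$ stored examples nearest to the query \citep{khandelwal2020}. \citet{biauboyer2026} let the mixing weight, or gate, depend on the query, and measure its effect on hallucination by the change $\dH$ in a discordance score. Their main result (Theorem~4 there) concerns the best gate with values in $\{0,1\}$. If the conditional label probabilities are Lipschitz and the Bayes label is unique, then $\dH$ converges in probability to the difference between the true probability of that label and its probability under the LM.

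That theorem gives no rate, and its gate depends on the unknown label distribution. It also keeps the number $C$ of labels fixed while $k$ grows, whereas a vocabulary is usually much larger than a retrieved set. When $C$ exceeds $k$, the neighbors may miss a substantial part of the probability mass, and the retriever need not be consistent in cross-entropy.

This note determines $\dH$ for all values of $C$ and $k$. We first prove a finite-sample bound for the hard gate, which yields the theorem of Biau and Boyer without smoothness. No such bound can be uniform over distributions, even with two labels. Our main result is that the soft gate does obey a uniform law, in which the limiting gate is replaced by a deterministic \emph{effective gate} with values in $[0,1]$. The error is of order $\sqrt{\log\min(C,k)/k}$ plus the retrieval bias, with a universal constant, and we prove a matching lower bound. The same law holds for a gate computed from the retrieved examples alone.

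The latter gate uses a classical device, the leave-one-out choice of an interpolation weight \citep{stone1974,jelinek1980}. The closest theory we know concerns the missing mass \citep{good1953,mcallester2000} and the leave-one-out estimate of the log-loss of a unigram model, whose error is roughly the inverse square root of the sample size for any distribution \citep{drukh2005}. We need instead to locate the minimizer of a loss that is unbounded and may be almost flat. More recently, \citet{balasundaram2026} and \citet{semantic2026} have studied the risk of interpolating a count-based estimate with a given guess, and \citet{li2026} and \citet{zhou2026} have obtained minimax rates for regression assisted by a black box. These works concern estimation risk, while our subject is the behavior of the random optimal gate and of the discordance it produces.

\section{Model setup}
We use the model of \citet{biauboyer2026}. The pair $(X,Y)$ takes values in $\mathbb R^d\times\mathscr Y$, with $\mathscr Y=\{1,\ldots,C\}$ and $C\ge2$. The memory consists of $n$ independent copies $(U_i,V_i)$ of a pair $(U,V)$ in the same space. We write $\mu$ for the law of $U$ and $\eta(u)$ for the law of $V$ given $U=u$. The setting is \emph{aligned} if $\mu=P_X$ and $\eta(u)=p_{Y|X}(\cdot\mid u)$; alignment is assumed only where stated. The query $x$ is fixed, and we abbreviate
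\[
p=p_{Y|X}(\cdot\mid x),\qquad q=p_{\rm LM}(\cdot\mid x),\qquad \Delta(y)=p_y-q_y .
\]
A maximizer of $p_y$ is a Bayes label. If it is unique, we denote it by $y^\star$ and set $\gamma=p_{y^\star}-\max_{y\ne y^\star}p_y$. Throughout, $4\le k<n$, balls $B(x,t)$ are closed, and $a\lesssim b$ means $a\le Kb$ for a constant $K$ that is universal unless stated otherwise.

\head{Retriever and discordance.}
Let $(U_{(j)},V_{(j)})$ be the memory pairs ordered by their distance to $x$ in a norm $\|\cdot\|$, with ties broken by index. The label counts, the retriever distribution and the retrieval-trust weight are
\[
N_y=\sum_{j=1}^k\mathds 1_{\{V_{(j)}=y\}},\qquad r_y=\frac{N_y}{k},\qquad
w=\frac1k\sum_{j=1}^k e^{-\|x-U_{(j)}\|^2}.
\]
Let $y_r$ be a maximizer of $r_y$, selected by a fixed rule. A gate $\lambda\in[0,1]$ produces the prediction $p_{{\rm RAG},\lambda}=(1-\lambda)q+\lambda r$. The discordance of a prediction $m$ is $w(1-m_{y_r})$, so gating lowers the discordance of the LM by
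\[
\dH(x;\lambda)=\lambda\,w\,(r_{y_r}-q_{y_r}).
\]

\head{Retrieval bias.}
Give the memory pairs independent uniform marks $Z_i$, and break distance ties by marks. This does not change the law of the ordered pairs, since sorting the memory by marks leaves it i.i.d. Let $R=\|U_{(k+1)}-x\|$ and $T=(R,Z_{(k+1)})$. We use a standard property of order statistics \citep[see][]{biaudevroye2015}: given $T$, the $k$ retrieved pairs, listed in random order, are i.i.d.\ with the law of $(U,V)$ conditioned on $(\|U-x\|,Z)$ preceding $T$ lexicographically. Let $s$ be the label marginal of this law. Then $(N_y)$ is conditionally multinomial with parameters $k$ and $s$.

We write $\TV$ for total variation and $H^2(p,s)=\sum_y(\sqrt{p_y}-\sqrt{s_y})^2$ for the squared Hellinger distance. Recall that $H^2$ is convex, $\TV\le H$ and $H^2\le2\TV$. Our error scale is
\begin{equation}\label{eq:eps}
\varepsilon^2=\frac{\Lambda}{k}+h^2+(1+\zeta)\rho^2,
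\qquad \Lambda=\log\min(C,k),\quad h=H(p,s),\quad \rho=\min(1,R),
\end{equation}
where $\zeta\ge0$ is the penalty parameter of the next section. Note that $\varepsilon$ is a function of $T$ and that $1-w\le\rho^2$.

\section{Per-query optimization and the effective gate}
The per-query objective of \citet{biauboyer2026} is the penalized cross-entropy
\[
J(\lambda)=-\sum_y p_y\log\big((1-\lambda)q_y+\lambda r_y\big)+\zeta\lambda(1-w).
\]
The hard gate is $\lh=\mathds 1_{\{J(1)<J(0)\}}$. Put $\lambda_\infty=\mathds 1_{\{p\ne q\}}$, which equals one exactly when the LM has a larger cross-entropy than the Bayes predictor. Their theorem states that
\begin{equation}\label{eq:BB}
\dH(x;\lh)\stackrel{\Prob}{\longrightarrow}\lambda_\infty\,\Delta(y^\star)
\qquad\text{as }k\to\infty,\ k/n\to0,
\end{equation}
in the aligned setting, when $x\in\operatorname{supp}\mu$, $\eta$ is Lipschitz and $y^\star$ is unique.

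\head{Soft and leave-one-out gating.}
Whenever we consider one of the next three gates, we assume $q>0$, meaning that all coordinates of $q$ are positive, as they are for a softmax output. No quantitative lower bound is needed. The soft gate $\ls$ minimizes $J$ over $[0,1]$. The leave-one-out gate $\lo$ minimizes
\[
\hat J(\lambda)=-\sum_{y:N_y\ge1} r_y\log\Big((1-\lambda)q_y+\lambda\frac{N_y-1}{k-1}\Big)+\zeta\lambda(1-w)
\]
over the same interval. This convex function does not involve $p$, and its sum has at most $k$ terms. We always take the smallest minimizer.

\head{The effective gate.}
Let $\tilde r$ be the empirical distribution of $k$ independent draws from $p$, that is, the output of a retriever with no bias. We define
\[
\lambda_k=\operatorname*{arg\,min}_{\lambda\in[0,1]}\ \E\KL\big(p\,\|\,(1-\lambda)q+\lambda\tilde r\big).
\]
This number depends only on $p$, $q$ and $k$.

\begin{proposition}[Effective and limiting gates]\label{prop:eff}
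Let $q>0$. If $p=q$, then $\lambda_k=0$. In all cases,
\[
|\lambda_k-\lambda_\infty|\,\TV(p,q)\le\sqrt{C/k}.
\]
\end{proposition}

Thus $\lambda_k\to\lambda_\infty$ for fixed $p$ and $q$. The two can be far apart when $C$ is large, as Section~\ref{sec:illustration} shows.

\section{Hallucination and discordance analysis}
We state our upper bounds with $\Delta(y_r)$, so that they also cover ties between Bayes labels. The passage to $\Delta(y^\star)$ does not depend on $C$. Indeed, $\E[\|r-s\|_2^2\mid T]\le1/k$, whence
\begin{equation}\label{eq:sup}
\E\|r-p\|_\infty\le k^{-1/2}+\E h .
\end{equation}
Moreover $p_{y_r}\ge\max_yp_y-2\|r-p\|_\infty$. If the Bayes label is unique, Markov's inequality therefore gives
\begin{equation}\label{eq:mode}
\E|\Delta(y_r)-\Delta(y^\star)|\le2\,\Prob(y_r\ne y^\star)\le\frac4\gamma\big(k^{-1/2}+\E h\big).
\end{equation}

\subsection{The hard gate at finite sample size}
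\begin{proposition}[Finite-sample bound for the hard gate]\label{prop:hard}
Let $p_{\min}$ be the smallest nonzero coordinate of $p$. For every memory distribution and every $q$, possibly with zero coordinates,
\[
\E\big|\dH(x;\lh)-\lambda_\infty\Delta(y_r)\big|
\lesssim\sqrt{\frac Ck}+\frac{\E h}{\sqrt{p_{\min}}}+\sqrt{1+\zeta}\;\E\rho+Ce^{-kp_{\min}/16}.
\]
\end{proposition}

The bound does not involve the LM, although $\lambda_\infty$ is discontinuous in $q$. It does involve the rarest label: if one label of positive probability is absent from the neighborhood, then $J(1)=\infty$ and the hard gate stays closed.

\subsection{A uniform law for the soft and leave-one-out gates}
The soft, leave-one-out and effective gates are determined by the signs of three nonincreasing functions on $(0,1)$. Define
\[
G=-J',\qquad \hat G=-\hat J',\qquad
\bar G(\lambda)=-\frac{d}{d\lambda}\E\KL\big(p\,\|\,(1-\lambda)q+\lambda\tilde r\big),\qquad I=-\bar G'.
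\]
The key step is to bound the fluctuations of $G$ and $\hat G$ in terms of the curvature $I$.

\begin{proposition}[Score stability]\label{prop:score}
Let $q>0$. For every $\lambda\in(0,1)$, almost surely,
\[
\E\big[(G(\lambda)-\bar G(\lambda))^2+(\hat G(\lambda)-\bar G(\lambda))^2\,\big|\,T\big]
\lesssim\varepsilon^2I(\lambda)+\frac{\varepsilon^4}{\lambda^2(1-\lambda)^2}.
\]
\end{proposition}

The curvature is at least a constant times $\TV(p,q)^2$. A gate can therefore be poorly determined only when the LM is nearly correct, and its value then has little effect on $\dH$. This leads to our main result.

\begin{theorem}[Uniform law for the local hallucination variation]\label{thm:main}
There is a universal constant $K$ with the following property. For every $C\ge2$, every memory distribution, every $x$ and $p$, every $q>0$, every $\zeta\ge0$, all $4\le k<n$, and $\lambda\in\{\ls,\lo\}$,
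\begin{align}
\E\big|\dH(x;\lambda)-\lambda_k\,\Delta(y_r)\big|
&\le K\Big(\sqrt{\frac{\log\min(C,k)}{k}}+\E h+\sqrt{1+\zeta}\;\E\rho\Big).\label{eq:main}
\end{align}
The same bound holds for $\E\TV(p_{{\rm RAG},\lambda},p_{{\rm RAG},\lambda_k})$. If the Bayes label is unique, then \eqref{eq:main} holds with $y^\star$ in place of $y_r$ and $K/\gamma$ in place of $K$.
\end{theorem}

The theorem applies even when $r$ remains far from $p$ in total variation. By its second assertion, the leave-one-out gate reproduces the entire predictive distribution of the soft oracle to within $O(\E\varepsilon)$. For a fixed distribution, we recover \eqref{eq:BB} under weaker assumptions, using Lebesgue points as in \citet{devroye1981}.

\begin{corollary}[The limit without smoothness]\label{cor:limit}
Assume the aligned setting. Let $x\in\operatorname{supp}\mu$ satisfy
\begin{equation}\label{eq:leb}
\lim_{t\downarrow0}\frac1{\mu(B(x,t))}\int_{B(x,t)}\TV(\eta(u),p)\,\mu(du)=0 .
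\end{equation}
Let $\lambda=\lh$, or let $q>0$ and $\lambda\in\{\ls,\lo\}$. If $k\to\infty$ and $k/n\to0$, then
\[
\E\big|\dH(x;\lambda)-\lambda_\infty\Delta(y_r)\big|\longrightarrow0,
\]
and $y_r$ is a Bayes label with probability tending to one. If that label is unique, then $\dH(x;\lambda)\to\lambda_\infty\Delta(y^\star)$ in $L^1$.
\end{corollary}

Condition \eqref{eq:leb} holds at each continuity point of $\eta$ in the support, so the corollary contains \eqref{eq:BB}. By the Lebesgue--Besicovitch differentiation theorem \citep[Sections~2.8--2.9]{federer1969}, it also holds at $\mu$-almost every $x$ for every distribution of $(X,Y)$.

\subsection{Optimal rates}
Fix $\beta\in(0,1]$, $L>0$, $\kappa\in(0,1]$, $\gamma_0\in(0,1/3]$ and $\zeta\ge0$. Let $\mathscr P_C$ be the class of aligned models with $C$ labels such that $q>0$, $\gamma\ge\gamma_0$, and
\[
\mu(B(x,t))\ge\kappa t^d\quad(0<t\le1),\qquad H(\eta(u),p)\le L\|u-x\|^\beta\quad(u\in\mathbb R^d).
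\]
The last condition is natural for large vocabularies. It holds with $\beta=1$ for a softmax of uniformly Lipschitz logits, and with $\beta=1/2$ if $\eta$ is Lipschitz in total variation, in both cases with $L$ independent of $C$. A \emph{centering} is any real function $\Phi(p,q)$, allowed to depend on $n$, $k$ and the parameters of the class.

\begin{theorem}[Matching bounds]\label{thm:sharp}
There is a universal $k_0$ such that the following statements hold for all $C\ge2$ and $k_0\le k<n$, with constants depending only on $(\beta,L,\kappa,\gamma_0,\zeta,d)$.

\smallskip\noindent\emph{(i)} The effective gate gives a rate-optimal centering:
\[
\sup_{\mathscr P_C}\E\big|\dH(x;\ls)-\lambda_k\Delta(y^\star)\big|
\asymp\inf_\Phi\sup_{\mathscr P_C}\E\big|\dH(x;\ls)-\Phi(p,q)\big|
\asymp\sqrt{\frac\Lambda k}+\Big(\frac kn\Big)^{\beta/d}.
\]
The upper bound also holds for $\lo$.

\smallskip\noindent\emph{(ii)} The centering in \eqref{eq:BB} satisfies
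\[
\sup_{\mathscr P_C}\E\big|\dH(x;\ls)-\lambda_\infty\Delta(y^\star)\big|
\asymp\sqrt{\frac{\min(C,k)}{k}}+\Big(\frac kn\Big)^{\beta/d}.
\]

\smallskip\noindent\emph{(iii)} The hard gate admits no uniformly consistent centering:
\[
\inf_\Phi\sup_{\mathscr P_C}\E\big|\dH(x;\lh)-\Phi(p,q)\big|\asymp1 .
\]

\smallskip\noindent\emph{(iv)} Every statistic $W$ computed from $q$ and the $k$ retrieved pairs satisfies
\[
\sup_{\mathscr P_C}\E\big|W-\dH(x;\ls)\big|\gtrsim\sqrt{\Lambda/k}.
\]
\end{theorem}

Replacing $\lambda_\infty$ by $\lambda_k$ thus replaces $\min(C,k)$ by its logarithm, and no centering does better. Balancing the two terms in (i) gives the rate
\[
\Big(\frac{\log\min(C,n)}{n}\Big)^{\beta/(2\beta+d)},
\]
which tends to zero however fast the vocabulary grows. For this choice of $k$, part (iv) shows that the leave-one-out gate tracks the oracle discordance at the best rate available from the retrieved pairs.

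\section{A solvable illustration}\label{sec:illustration}
Suppose that retrieval is perfect, in the sense that $U=x$ almost surely and $\eta\equiv p$. Let $p_1\in[2/3,3/4]$, and let the LM be overconfident on the correct label:
\begin{equation}\label{eq:qtau}
q_y=(1-\tau)\mathds 1_{\{y=1\}}+\tau/C .
\end{equation}
Write $\xi=r_1-p_1$, and let $M=\sum_{y\ne1}p_y\mathds 1_{\{N_y=0\}}$ be the mass of the other labels that the neighbors miss.

\begin{proposition}[Overconfident LM]\label{prop:over}
For each sample, as $\tau\downarrow0$, $\ls$ tends to a limit $\lambda^\circ$ and $\dH(x;\ls)-\Delta(1)$ tends to a limit $e^\circ$. On the event $\Omega=\{|\xi|\le1/12\}$,
\[
e^\circ=\xi+(1-\lambda^\circ)(1-r_1)\qquad\text{and}\qquad e^\circ\ge\tfrac13\sqrt M-|\xi| .
\]
On the same event, $e^\circ=\max(\xi,0)$ if $M=0$, and $(1-\lambda^\circ)e^\circ=M(p_1+e^\circ)$ if $M>0$.
\end{proposition}

For example, take $p_1=2/3$ and $p_2=7/30$, and spread the remaining mass $1/10$ evenly over $k^2$ labels. Let $k\to\infty$, with $\tau\to0$ fast enough. Then $\xi\to0$ and $M\to1/10$ in probability, and the equation for the gate becomes $10(1-\lambda)^2=3-\lambda$. Its root in $[0,1]$ is $1/2$. Hence $\dH(x;\ls)\to-1/6$ in probability, and Theorem~\ref{thm:main} gives $\lambda_k\to1/2$ and $\dH(x;\lo)\to-1/6$. In contrast, $\lambda_\infty\Delta(y^\star)\to-1/3$, and $\dH(x;\lh)=0$ for every sample.

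The proposition also explains the logarithm. Among $\ell$ labels of probability about $(\log\ell)/k$, the neighbors miss none, or exactly one, with probabilities bounded away from zero. These two outcomes give values of $\sqrt M$ that differ by about $\sqrt{(\log\ell)/k}$.

\section{Beyond the aligned setting}
The memory enters the bound of Theorem~\ref{thm:main} only through $h$ and $\rho$. Consider the label drift model of \citet{biauboyer2026}, in which $\eta(u)$ mixes $p_{Y|X}(\cdot\mid u)$ with an arbitrary distribution, and suppose that the latter has weight at most $a_0$. If $H(p_{Y|X}(\cdot\mid u),p)\le L\|u-x\|^\beta$, then the triangle inequality and convexity give $h\le LR^\beta+\sqrt{2a_0}$.

For fixed $\mu$ and $k/n\to0$, the radius $R$ converges almost surely to the distance $d_x$ from $x$ to $\operatorname{supp}\mu$ \citep[Lemma~2.2]{biaudevroye2015}. If also $k\to\infty$, bounded convergence yields, for $\lambda\in\{\ls,\lo\}$,
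\[
\limsup_{n\to\infty}\E\big|\dH(x;\lambda)-\lambda_k\Delta(y_r)\big|
\lesssim\sqrt{a_0}+Ld_x^\beta+\sqrt{1+\zeta}\;d_x .
\]
Here the vocabulary, the label distributions and the LM may all vary with $n$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:eff}}
If $p=q$, the objective vanishes at $0$, so $\lambda_k=0=\lambda_\infty$. Suppose that $p\ne q$ and $\lambda_k<1$, and put $m=(1-\lambda_k)q+\lambda_k\tilde r>0$. The right derivative of the objective at $\lambda_k$ is nonnegative, that is, $\E\sum_yp_y(\tilde r_y-q_y)/m_y\le0$. Since $\tilde r_y=m_y+(1-\lambda_k)(\tilde r_y-q_y)$, we get $\E\sum_yp_y\tilde r_y/m_y\le1$. Expanding the square,
\[
\E\sum_y\frac{(\sqrt{p_y\tilde r_y}-m_y)^2}{m_y}\le2-2\,\E\sum_y\sqrt{p_y\tilde r_y}=\E H^2(p,\tilde r).
\]
Moreover,
\begin{equation}\label{eq:hell}
\E H^2(p,\tilde r)\le\sum_{y:p_y>0}\frac{\E(\tilde r_y-p_y)^2}{p_y}\le\frac Ck .
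\end{equation}
By Cauchy--Schwarz, both $\E\|\sqrt{p\tilde r}-m\|_1$ and $\E\|\sqrt{p\tilde r}-p\|_1$ are at most $\sqrt{C/k}$. Therefore
\[
2(1-\lambda_k)\TV(p,q)=\|\E m-p\|_1\le2\sqrt{C/k}.
\]

\subsection{Proof of Proposition~\ref{prop:hard}}
We always have $\lambda_\infty\Delta(y_r)=\Delta(y_r)$. If $\lh=1$, the error is at most $\rho^2+\|r-p\|_\infty$, which is controlled by \eqref{eq:sup}. If $\lh=0$, the error is $|\Delta(y_r)|\le\TV(p,q)\le1$.

Consider the event $E=\{r_y\ge p_y/4\text{ for all }y\}$. On $E$,
\[
\KL(p\|r)\le\sum_{y:r_y>0}\frac{(p_y-r_y)^2}{r_y}\le9H^2(p,r).
\]
If in addition $\lh=0$, then $\KL(p\|q)\le\KL(p\|r)+\zeta\rho^2$, and Pinsker's inequality gives
\[
\TV(p,q)\le3h+3H(s,r)+\sqrt\zeta\,\rho .
\]
By \eqref{eq:hell}, applied to $s$ given $T$, we have $\E H(s,r)\le\sqrt{C/k}$.

Finally, if $h\le\sqrt{p_{\min}}/4$, then $s_y\ge p_y/2$ for every $y$. Chernoff's bound then gives $\Prob(r_y<p_y/4\mid T)\le e^{-ks_y/8}\le e^{-kp_{\min}/16}$ whenever $p_y>0$. Hence $\Prob(E^c)\le4\,\E h/\sqrt{p_{\min}}+Ce^{-kp_{\min}/16}$, which completes the proof.

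\subsection{Two auxiliary lemmas}
The first lemma reduces multinomial variances to binomial ones. Inequalities of this type, with the constant $2$, are known on the sphere and in discrete settings \citep{carlen2004,barthe2011}. We give a direct proof of the form we need.

\begin{lemma}\label{lem:var}
If $(N_y)$ is multinomial with parameters $k$ and $s$, then, for all real functions $f_y$,
\[
\Var\Big(\sum_yf_y(N_y)\Big)\le2\sum_y\Var f_y(N_y).
\]
\end{lemma}

\noindent\emph{Proof.}
Discarding constant terms, assume $0<s_y<1$ for all $y$. Let $Y_1,\ldots,Y_k$ be the underlying draws, and put $\chi_y(z)=(\mathds 1_{\{z=y\}}-s_y)/\sqrt{s_y(1-s_y)}$. For real numbers $c_y$, with $a_y=c_y/\sqrt{s_y(1-s_y)}$,
\begin{equation}\label{eq:one}
\E\Big(\sum_yc_y\chi_y(Y_1)\Big)^2=\frac12\sum_{y\ne z}s_ys_z(a_y-a_z)^2\le2\sum_ys_y(1-s_y)a_y^2=2\sum_yc_y^2 .
\end{equation}
Expand $f_y(N_y)-\E f_y(N_y)=\sum_Bf_{y,B}\prod_{j\in B}\chi_y(Y_j)$ over the nonempty sets $B\subset\{1,\ldots,k\}$, so that $\Var f_y(N_y)=\sum_Bf_{y,B}^2$. Terms with different sets $B$ are orthogonal, even when their labels differ. For fixed $B$, condition on all draws but one in $B$ and apply \eqref{eq:one}. This gives
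\[
\E\Big(\sum_yf_{y,B}\prod_{j\in B}\chi_y(Y_j)\Big)^2\le2\sum_yf_{y,B}^2 .
\]
Summing over $B$ proves the lemma.\hfill$\square$

\medskip
The second lemma concerns a single label. In the rest of this subsection, $q$ and $r$ are scalars. Fix $q>0$ and $\lambda\in(0,1)$, and set
\[
b=\lambda(1-\lambda),\qquad m(t)=(1-\lambda)q+\lambda t,\qquad A(t)=\frac{t-q}{m(t)}\quad(t\ge0).
\]
The function $A$ is increasing and concave, with $A(0)=-1/(1-\lambda)$ and $A<1/\lambda$. Consequently,
\begin{equation}\label{eq:A1}
|A(0)|\ge1,\qquad\frac{|t-q|}{\max(t,q)}\le|A(t)|\le\frac1b,\qquad
0\le A(t)-A(t')\le\frac{t-t'}{bt}\quad(0\le t'<t).
\end{equation}
Direct calculation gives
\[
A(t')-A(t)=\frac{q(t'-t)}{m(t)m(t')},\qquad
\frac{tq}{m(t)m(t')}=\big(1+(1-\lambda)A(t)\big)\big(1-\lambda A(t')\big).
\]
The last product differs from $1$ by at most $|A(t)|+|A(t')|$, because
\[
b|A(t)A(t')|\le\min(|A(t)|,|A(t')|)\le\lambda|A(t)|+(1-\lambda)|A(t')|.
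\]
We deduce that
\begin{align}
\big|t(A(t')-A(t))-(t'-t)\big|&\le|t'-t|\,\big(|A(t)|+|A(t')|\big)&&(t,t'\ge0),\label{eq:A2}\\
|A(t')-A(t)|&\le\frac{|t'-t|}{\min(t,t')}\,\big(1+2|A(t)|\big)&&(t,t'>0).\label{eq:A3}
\end{align}
For \eqref{eq:A3}, we used $tq/m(t)^2\le1+2|A(t)|$ and $m(t)/m(t')\le\max(1,t/t')$.

For $v\in[0,1]$, let $N$ be binomial with parameters $k$ and $v$, and define
\[
r=\frac Nk,\qquad r^-=\frac{(N-1)_+}{k},\qquad
\alpha(v)=\Big(\E A(r)^2+\frac1k\Big)^{1/2},\qquad\psi(v)=v\,\E A(r)-v .
\]

\begin{lemma}\label{lem:bin}
Let $v,v'\in[0,1]$ and $\delta=|\sqrt v-\sqrt{v'}|$. Then
\begin{align}
&\E(r-q)_+\le2v\,(\E A(r)^2)^{1/2},\label{eq:B1}\\
&\Var\big(vA(r)-r\big)+\Var\big(rA(r^-)-r\big)\lesssim\frac vk\,\alpha(v)^2+v^2(1-v)^{k-1}A(0)^2,\label{eq:B2}\\
&\big|\E[rA(r^-)]-v\,\E A(r)\big|\le\frac v{kb},\label{eq:B3}\\
&\big|\sqrt{v'}\alpha(v')-\sqrt v\alpha(v)\big|\lesssim\frac\delta b,\qquad
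|\psi(v')-\psi(v)|\lesssim\delta\sqrt v\,\alpha(v)+\frac{\delta^2}b .\label{eq:B4}
\end{align}
\end{lemma}

\noindent\emph{Proof.}
Write $\nu=kv$ and $\alpha=\alpha(v)$. We use the following elementary binomial bounds. If $\nu\le1$, then
\[
\Prob(N=0)\ge\tfrac14,\qquad\tfrac\nu4\le\Prob(N=1)\le\nu,\qquad\E[N^4\mathds 1_{\{N\ge2\}}]\lesssim\nu^2 .
\]
If $\nu>1$, then $\E(N-\nu)^8\lesssim\nu^4$ and $\E(N+1)^{-j}\le j!\,\nu^{-j}$ for every integer $j\ge1$.

\head{Step 1: lower bounds on $\alpha$.}
If $\nu\le1$, then $\E A(r)^2\ge A(0)^2/4\ge1/4$ and $\E(r-q)_+\le v$. If $\nu>1$, then $(r-q)_+\le r|A(r)|$ and $\E r^2\le2v^2$. In both cases \eqref{eq:B1} follows. We next show that
\begin{equation}\label{eq:floor}
\alpha^2\gtrsim\min(1,1/\nu).
\end{equation}
This is clear if $\nu\le1$. It is also clear if $v>1/2$, since $\alpha^2\ge1/k$. In the remaining case $\Var N\ge\nu/2$, and H\"older's inequality gives
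\[
\E|N-\nu|\ge\frac{(\Var N)^{3/2}}{(\E(N-\nu)^4)^{1/2}}\gtrsim\sqrt\nu .
\]
If $q\le v$, then $\E(r-v)_+\le2v\alpha$ by \eqref{eq:B1}. If $q>v$, then $(v-r)_+\le v(1-r/q)_+\le v|A(r)|$. Since $\E(r-v)_+=\E(v-r)_+$, we get $\E|N-\nu|\le4\nu\alpha$ in either case. This proves \eqref{eq:floor}.

\head{Step 2: variances when $\nu\le1$.}
Here it suffices to bound second moments. We have $v^2\E A(r)^2\le v\alpha^2/k$ and $\E r^2\le2v/k\le8v\alpha^2/k$. For $N\ge2$, \eqref{eq:A3} gives $|A(r^-)|\le2N(1+|A(1/k)|)$. Hence
\[
\E[r^2A(r^-)^2]\lesssim\frac vk\Big(A(0)^2+\nu+\nu A(1/k)^2\Big)\lesssim\frac vk\,\alpha^2,
\]
because $4\alpha^2\ge A(0)^2+\nu A(1/k)^2$. This proves \eqref{eq:B2} for $\nu\le1$.

\head{Step 3: variances when $\nu>1$.}
Put
\[
\theta=(|N-\nu|+1)\Big(\frac1\nu+\frac1{N+1}\Big).
\]
By Cauchy--Schwarz, $\E\theta^4\lesssim\nu^{-2}$. Every positive $t\in\{r,r^-\}$ satisfies $|t-v|/\min(t,v)\le3\theta$. On $\{N\ge1\}$, an event of probability at least $1/2$, \eqref{eq:A3} gives $|A(v)|\lesssim|A(r)|+\theta(1+|A(r)|)$. Taking expectations and using \eqref{eq:floor}, we obtain $|A(v)|\lesssim\alpha$. A second application of \eqref{eq:A3} and \eqref{eq:floor} then shows that
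\[
|A(t)|\lesssim\alpha(1+\theta\sqrt\nu)\qquad\text{for every positive }t\in\{r,r^-\}.
\]
Let $\Xi=\alpha(|r-v|+1/k)(1+\theta\sqrt\nu)$. By Cauchy--Schwarz, $\E\Xi^2\lesssim v\alpha^2/k$.

Up to additive constants, the two variables in \eqref{eq:B2} are
\[
Q_1=v(A(r)-A(v))-(r-v),\qquad Q_2=rA(r^-)-r-vA(v)+v+1/k .
\]
On $\{N\ge1\}$, \eqref{eq:A2} gives $|Q_1|\lesssim\Xi$. On $\{N\ge2\}$,
\[
Q_2=(r-v)A(r^-)+\big[v(A(r^-)-A(v))-(r^--v)\big],
\]
so $|Q_2|\lesssim\Xi$ as well. On the remaining events,
\[
|Q_1|\lesssim v|A(0)|+v(\alpha+1)\quad(N=0),\qquad
|Q_2|\lesssim\frac{|A(0)|}k\mathds 1_{\{N=1\}}+v(\alpha+1)\quad(N\le1).
\]
Both $v^2\Prob(N=0)$ and $k^{-2}\Prob(N=1)$ are at most $v^2(1-v)^{k-1}$. Also $\Prob(N\le1)\lesssim\nu^{-2}$, so \eqref{eq:floor} gives
\[
v^2(\alpha+1)^2\,\Prob(N\le1)\lesssim(\alpha^2+1)/k^2\lesssim v\alpha^2/k .
\]
This completes the proof of \eqref{eq:B2}.

\head{Step 4: deleting one observation.}
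Let $\Gamma=N(A(r)-A(r^-))$. By \eqref{eq:A1} and \eqref{eq:A2},
\begin{equation}\label{eq:Gamma}
0\le\Gamma\le1/b,\qquad|\Gamma-1|\le|A(r)|+|A(r^-)| .
\end{equation}
For $N=0$, the second bound follows from $|A(0)|\ge1$. If $N'$ is binomial with parameters $k-1$ and $v$, then $\E[Nf(N)]=\nu\,\E f(N'+1)$ for every $f$. Thus $\E[rA(r^-)]=v\,\E A(N'/k)$, and
\[
v\,\E A(r)-v\,\E A(N'/k)=v^2\,\E\big[A((N'+1)/k)-A(N'/k)\big]=\frac vk\,\E\Gamma .
\]
This proves \eqref{eq:B3}. We also need
\begin{equation}\label{eq:shift}
\E|A(r^-)|\lesssim\alpha .
\end{equation}
On $\{N=0\}$ we have $r^-=r$. The event $\{N=1\}$ contributes $O(\alpha)$ because, for $k\ge4$,
\[
\Prob(N=1)\le\nu e^{-\nu/4}\,\Prob(N=0)^{1/2}\qquad\text{and}\qquad|A(0)|\,\Prob(N=0)^{1/2}\le\alpha .
\]
On $\{N\ge2\}$, \eqref{eq:A3} gives $|A(r^-)|\le3|A(r)|+3/(N+1)$. Finally, $\E(N+1)^{-1}\le\min(1,1/\nu)\lesssim\alpha$ by \eqref{eq:floor}. This proves \eqref{eq:shift}.

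\head{Step 5: changing $v$.}
For every function $f$, differentiating the binomial probabilities gives
\[
v\,\frac d{dv}\E f(r)=\E\big[N(f(r)-f(r^-))\big].
\]
Together with \eqref{eq:Gamma} and \eqref{eq:shift}, this yields
\[
|\psi'(v)|=|\E A(r)+\E(\Gamma-1)|\lesssim\alpha,\qquad
|2v\alpha\alpha'(v)|=\big|\E[\Gamma(A(r)+A(r^-))]\big|\lesssim\alpha/b .
\]
Let $g(u)=u\,\alpha(u^2)$ for $u\in[0,1]$. Since $\alpha\le2/b$, these bounds imply $|g'(u)|\lesssim1/b$ and $|\frac d{du}\psi(u^2)|\lesssim g(u)$. Integrating between $\sqrt v$ and $\sqrt{v'}$ proves \eqref{eq:B4}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:score}}
Fix $\lambda$ and work conditionally on $T$. Let $A_y$, $\alpha_y$ and $\psi_y$ be the functions above, with $q_y$ in place of $q$, and put $\pi=\zeta(1-w)$, so that $0\le\pi\le\varepsilon^2$. Since $\partial_\lambda A_y=-A_y^2$,
\[
G=\sum_yp_yA_y(r_y)-\pi,\qquad\bar G=\sum_yp_y\E A_y(\tilde r_y),\qquad I=\sum_yp_y\E A_y(\tilde r_y)^2 .
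\]
Introduce
\[
S=\sum_ys_yA_y(r_y),\qquad S^-=\sum_yr_yA_y(r_y^-),\qquad\sigma^2=\sum_ys_y\alpha_y(s_y)^2 .
\]

\head{Means.}
We have $\sum_yp_y\alpha_y(p_y)^2=I+1/k$. By \eqref{eq:B4} and Minkowski's inequality,
\begin{equation}\label{eq:sigma}
\sigma\lesssim\sqrt{I+1/k}+h/b\lesssim\sqrt I+\varepsilon/b .
\end{equation}
Since $p$ and $s$ both sum to one, $\E S-\bar G=\sum_y(\psi_y(s_y)-\psi_y(p_y))$. Thus \eqref{eq:B4}, Cauchy--Schwarz and \eqref{eq:B3} give
\begin{equation}\label{eq:means}
|\E S-\bar G|\lesssim h\sigma+h^2/b,\qquad|\E S^--\E S|\le1/(kb).
\end{equation}

\head{Variances.}
Subtracting $\sum_yr_y=1$ does not change a variance. Lemma~\ref{lem:var} and \eqref{eq:B2} therefore give
\[
\Var S+\Var S^-\lesssim\frac{\sigma^2}k+\sum_y\frac{s_y^2(1-s_y)^{k-1}}{(1-\lambda)^2}.
\]
If $s_y\le\min(1/2,4\Lambda/k)$, the corresponding term of the last sum is at most $(8\Lambda/k)s_y\alpha_y(s_y)^2$, because $\alpha_y(s_y)^2\ge(1-s_y)^k/(1-\lambda)^2$. For the other labels, use
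\[
s_y^2(1-s_y)^{k-1}\le s_y^2e^{-3ks_y/4}\lesssim k^{-2}e^{-ks_y/2}.
\]
At most one label has $s_y>1/2$. At most $\min(C,k)=e^\Lambda$ labels have $s_y>4\Lambda/k$, and each of them satisfies $e^{-ks_y/2}\le e^{-2\Lambda}$. It follows that
\begin{equation}\label{eq:vars}
\Var S+\Var S^-\lesssim\frac\Lambda k\,\sigma^2+\frac1{(kb)^2}.
\end{equation}

\head{Return to the scores.}
With $\delta_y=|\sqrt{p_y}-\sqrt{s_y}|$, we have $|p_y-s_y|\le2\delta_y\sqrt{s_y}+\delta_y^2$. Hence
\[
|G-S|\le2h\Big(\sum_ys_yA_y(r_y)^2\Big)^{1/2}+\frac{h^2}b+\pi ,
\]
whose $L^2$ norm is at most $2h\sigma+h^2/b+\varepsilon^2$. The last bound in \eqref{eq:A1}, with $t=(N_y-1)/(k-1)$ and $t'=r_y^-$ for $N_y\ge2$, gives $|\hat G-S^-|\le1/(kb)+\pi$. Combining these estimates with \eqref{eq:means} and \eqref{eq:vars}, we find that $G-\bar G$ and $\hat G-\bar G$ have $L^2$ norms $O(\varepsilon\sigma+\varepsilon^2/b)$. Inequality \eqref{eq:sigma} concludes the proof.

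\subsection{Proof of Theorem~\ref{thm:main}}
We again condition on $T$. Set $D=\frac12\sqrt{I(1/2)}$. Since $(1-\lambda)q_y+\lambda t\le q_y+t$, we have $I(\lambda)\ge D^2$ for every $\lambda\in(0,1)$. Jensen's inequality, \eqref{eq:B1} at $\lambda=1/2$, and Cauchy--Schwarz give
\begin{equation}\label{eq:TVD}
\TV(p,q)\le\E\TV(\tilde r,q)=\sum_y\E(\tilde r_y-q_y)_+\le4D .
\end{equation}
In particular $D>0$, because $\tilde r$ is a point mass with positive probability and $q$ is not a point mass.

\head{Locating the gate.}
Let $(\hat\lambda,F)$ be either $(\ls,G)$ or $(\lo,\hat G)$. By convexity, $F\ge0$ on $(0,\hat\lambda)$ and $F\le0$ on $(\hat\lambda,1)$. The same holds for $\bar G$ with respect to $\lambda_k$, and $\bar G'\le-D^2$ then implies
\[
|\bar G(\lambda)|\ge D^2|\lambda-\lambda_k|,\qquad0<\lambda<1 .
\]
These statements include the case of minimizers at the endpoints. If $\lambda$ lies strictly between $\hat\lambda$ and $\lambda_k$, then $F(\lambda)\bar G(\lambda)\le0$, and so $|F(\lambda)-\bar G(\lambda)|\ge|\bar G(\lambda)|$. By Fubini's theorem, Markov's inequality and Proposition~\ref{prop:score},
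\[
\E|\hat\lambda-\lambda_k|\lesssim\int_0^1\min\Big\{1,\ \frac{\varepsilon^2I(\lambda)}{\bar G(\lambda)^2}+\frac{\varepsilon^4}{\lambda^2(1-\lambda)^2\bar G(\lambda)^2}\Big\}\,d\lambda .
\]
Put $t=\varepsilon/D$. The set $\{|\lambda-\lambda_k|\le t\}$ contributes at most $2t$. Its complement consists of at most two intervals, on which $|\bar G|\ge\varepsilon D$. Since $I/\bar G^2$ is the derivative of $1/\bar G$, the first fraction has integral at most $\varepsilon^2/(\varepsilon D)=t$ on each of them. The second fraction contributes at most
\[
\int_0^1\min\Big\{1,\frac{t^2}{\lambda^2(1-\lambda)^2}\Big\}\,d\lambda\le2\int_0^\infty\min\Big\{1,\frac{4t^2}{\lambda^2}\Big\}\,d\lambda=8t .
\]
We have shown that
\begin{equation}\label{eq:gate}
D\,\E|\hat\lambda-\lambda_k|\lesssim\varepsilon .
\end{equation}

\head{Discordance.}
By the triangle inequality,
\[
|\dH(x;\hat\lambda)-\lambda_k\Delta(y_r)|\le(1-w)+\|r-p\|_\infty+|\hat\lambda-\lambda_k|\TV(p,q).
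\]
The last term has conditional expectation $O(\varepsilon)$ by \eqref{eq:TVD} and \eqref{eq:gate}. Averaging over $T$, and using $1-w\le\rho$, \eqref{eq:sup} and \eqref{eq:eps}, we obtain \eqref{eq:main}. The version with $y^\star$ follows from \eqref{eq:mode}.

\head{Predictive distributions.}
We have $\TV(p_{{\rm RAG},\hat\lambda},p_{{\rm RAG},\lambda_k})=|\hat\lambda-\lambda_k|\TV(r,q)$. Given $T$, \eqref{eq:B1} and \eqref{eq:sigma} at $\lambda=1/2$ show that $\E\TV(r,q)\lesssim D+\varepsilon$. Changing one retrieved label changes $\TV(r,q)$ by at most $1/k$, so its variance is at most $1/k$ by the Efron--Stein inequality. Since $|\hat\lambda-\lambda_k|\le1$,
\[
\E\big[|\hat\lambda-\lambda_k|\TV(r,q)\big]\lesssim(D+\varepsilon)\,\E|\hat\lambda-\lambda_k|+k^{-1/2}\lesssim\varepsilon .
\]
Averaging over $T$ completes the proof.

\subsection{Proof of Corollary~\ref{cor:limit}}
As $x\in\operatorname{supp}\mu$ and $k/n\to0$, we have $R\to0$ in probability. Let $\omega(t)$ be the supremum of the averages in \eqref{eq:leb} over radii in $(0,t]$, with $\omega(0)=0$. If $R>0$, then $s$ is a convex combination of the $\mu$-averages of $\eta$ over the open and the closed ball of radius $R$, a ball of mass zero receiving weight zero. An open ball is an increasing union of closed balls, so $\TV(s,p)\le\omega(R)$. If $R=0$, then $s=p$. Thus $h^2\le2\omega(R)$, and bounded convergence gives $\E h+\E\rho\to0$.

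The first assertion follows from Proposition~\ref{prop:hard} for the hard gate, and from Theorem~\ref{thm:main} and Proposition~\ref{prop:eff} for the other two. The remaining assertions follow from \eqref{eq:sup}, the inequality $p_{y_r}\ge\max_yp_y-2\|r-p\|_\infty$, and \eqref{eq:mode}.

\subsection{Proof of Proposition~\ref{prop:over}}
Here $w=1$. Put $z=1-r_1$ and $m_1(\lambda)=1-\lambda z$. As $\tau\downarrow0$, $G$ converges pointwise on $(0,1)$ to
\[
G^\circ(\lambda)=-\frac{p_1z}{m_1(\lambda)}+\frac{1-p_1-M}\lambda-\frac M{1-\lambda}
=\frac1\lambda\Big(1-\frac{p_1}{m_1(\lambda)}-\frac M{1-\lambda}\Big).
\]
The first expression shows that $G^\circ$ is strictly decreasing. Hence $\ls$ converges to the unique $\lambda^\circ\in[0,1]$ such that $G^\circ>0$ on $(0,\lambda^\circ)$ and $G^\circ<0$ on $(\lambda^\circ,1)$. The limit $e^\circ$ therefore exists as well.

On $\Omega$, we have $y_r=1$ and $z\ge1/6$, so
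\[
e^\circ=m_1(\lambda^\circ)-p_1=\xi+(1-\lambda^\circ)z .
\]
If $M=0$, then $G^\circ$ has the sign of $m_1-p_1$, and $m_1$ decreases from $1$ to $r_1$. Thus $m_1(\lambda^\circ)=\max(p_1,r_1)$ and $e^\circ=\max(\xi,0)$.

If $M>0$, then $G^\circ(1-)=-\infty$. Also $G^\circ(0+)=+\infty$, because $z>0$ forces $M<1-p_1$. Thus $G^\circ(\lambda^\circ)=0$, which reads $(1-\lambda^\circ)e^\circ=Mm_1(\lambda^\circ)=M(p_1+e^\circ)$. In particular $e^\circ>0$. Multiplying by $z$, we conclude that
\[
(e^\circ+|\xi|)^2\ge e^\circ(e^\circ-\xi)=M(p_1+e^\circ)z\ge M/9 .
\]

\subsection{Proof of Theorem~\ref{thm:sharp}}
Constants may now depend on $(\beta,L,\kappa,\gamma_0,\zeta,d)$.

\head{Upper bounds.}
By convexity, $h\le\min(\sqrt2,LR^\beta)\lesssim\rho^\beta$. For $0<t<1$,
\[
\Prob(\rho>t)\le\Prob\big(\mathrm{Bin}(n,\kappa t^d)\le k\big).
\]
Hence $\kappa\rho^d$ is stochastically dominated by the $(k+1)$-th smallest of $n$ uniform variables, whose mean is $(k+1)/(n+1)$. Jensen's inequality gives $\E\rho\le\E\rho^\beta\lesssim(k/n)^{\beta/d}$. The upper bounds in (i) now follow from Theorem~\ref{thm:main}. That in (ii) follows on adding Proposition~\ref{prop:eff} and the trivial bound $|\lambda_k-\lambda_\infty|\le1$. For (iii), take $\Phi=0$.

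\medskip
For the lower bounds, we repeatedly use the following observation. If the values of a random variable on two events of probability at least $c$ are separated by a gap $\delta$, then its mean distance to any constant is at least $c\delta/2$.

Steps 1--3 use the models of Section~\ref{sec:illustration}, which belong to $\mathscr P_C$; unlisted coordinates of $p$ are zero. For given $k$ and $C$, only finitely many vectors $p$ and label sequences occur. The convergence in Proposition~\ref{prop:over} is then uniform, so it suffices to prove the bounds for the limit $\dH^\circ=p_1-1+e^\circ$. For (iv), we follow Le Cam's method.

\head{Step 1: the term $k^{-1/2}$.}
Take $p=(2/3,1/3)$. On $\Omega$ we have $M=0$ and $e^\circ=\max(\xi,0)$. By the central limit theorem, $\Omega\cap\{\xi\le0\}$ and $\Omega\cap\{\xi\ge k^{-1/2}\}$ have probabilities bounded below for $k\ge k_0$. Every centering thus has error $\gtrsim k^{-1/2}$. Since $\Prob(\Omega^c)\lesssim1/k$, this model also satisfies
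\begin{equation}\label{eq:null}
\E|\dH^\circ+1/3|\lesssim k^{-1/2}.
\end{equation}

For (iv), consider also $p'=(2/3+k^{-1/2},1/3-k^{-1/2})$, and let $E=\{2/3-k^{-1/2}\le r_1\le2/3\}$. For $k\ge k_0$, the values of $\dH^\circ$ under $p$ and $p'$ differ by $k^{-1/2}$ on $E$. Each label sequence in $E$ is at least as likely under $p$ as under $p'$. The two risks of $W$ therefore sum to at least $k^{-1/2}\Prob_{p'}(E)$, and $\Prob_{p'}(E)$ is bounded below by the Berry--Esseen theorem.

\head{Step 2: the logarithm.}
By Step 1, we may assume that $\min(C,k)$ exceeds a large universal constant. Put
\[
\ell=\min(C-2,\lfloor\sqrt k\rfloor),\qquad v=1-\ell^{-1/k},\qquad
p^0=\big(\tfrac23,\ \tfrac13-\ell v,\ v,\ldots,v\big),
\]
with $\ell$ rare labels of mass $v$. Then $kv\asymp\log\ell\asymp\Lambda$, and we may assume $\ell v\le1/6$ and $v\le1/144$.

Let $\ell_0$ be the number of rare labels absent from the sample. For fixed $j$, its $j$-th factorial moment is $\ell(\ell-1)\cdots(\ell-j+1)(1-jv)^k$. This tends to $1$ as $\ell\to\infty$, uniformly in $k\ge\ell^2$, since $(1-v)^k=1/\ell$ and $kv^2\le(\log\ell)^2/\ell^2$. By the method of moments, $\ell_0$ is asymptotically Poisson with mean one, uniformly in such $k$. Moreover, the event
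\[
\Omega'=\big\{|r_1-2/3|\le\sqrt v/12,\ N_2\ge1\big\}\subset\Omega
\]
fails with probability at most $32/(kv)+(5/6)^k$, which tends to zero. We may therefore assume that $\Omega'\cap\{\ell_0=0\}$ and $\Omega'\cap\{\ell_0=1\}$ both have probability at least $1/4$. On the first event, $M=0$ and $e^\circ\le\sqrt v/12$. On the second, $M=v$ and $e^\circ\ge\sqrt v/4$. Every centering thus has error $\gtrsim\sqrt v\asymp\sqrt{\Lambda/k}$.

For (iv), and for each rare label $i$, let $p^i$ be $p^0$ conditioned on the label being different from $i$. Write $\Prob_i$, $\E_i$ and $\dH_i^\circ$ for the quantities associated with $p^i$, including $i=0$. Let $E_i$ be the part of $\Omega'$ on which $i$ is the only absent rare label. We have $2/3\le p^i_1\le2/3+v\le2/3+\sqrt v/12$. Under $p^i$, the event $E_i$ implies $M=0$ and $|\xi|\le\sqrt v/6\le1/12$. Hence, on $E_i$,
\[
\dH_i^\circ=\max(p_1^i,r_1)-1\le-\frac13+\frac{\sqrt v}{12},\qquad
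\dH_0^\circ\ge-\frac13+\frac{\sqrt v}4 .
\]
The events $E_i$ are disjoint, and $\Prob_0=(1-v)^k\Prob_i=\Prob_i/\ell$ on $E_i$. Summing over the rare labels, we obtain
\[
\E_0|W-\dH^\circ_0|+\frac1\ell\sum_i\E_i|W-\dH^\circ_i|
\ge\sum_i\E_0\big[\mathds 1_{E_i}|\dH^\circ_0-\dH^\circ_i|\big]\ge\frac{\sqrt v}{24}.
\]
This proves (iv).

\head{Step 3: the centering $\lambda_\infty\Delta(y^\star)$.}
If $C\ge3$, take $p^0$ as above, but with $\ell=\min(C-2,\lfloor k/3\rfloor)$ and $v=1/k$. Then $M\ge\ell_0/k$ and $\E\sqrt{\ell_0}\ge\E\ell_0/\sqrt\ell\ge\sqrt\ell/4$. Here $\lambda_\infty=1$, and Proposition~\ref{prop:over} bounds the error of this centering by
\[
\E|e^\circ|\ge\frac1{12}\sqrt{\ell/k}-Kk^{-1/2}.
\]
Its worst-case error is also $\gtrsim k^{-1/2}$ by Step 1, for every $C\ge2$. Together, these bounds show that it is $\gtrsim\sqrt{\min(C,k)/k}$.

\head{Step 4: the bias.}
Keep $p=(2/3,1/3)$ and the LM \eqref{eq:qtau}. Let $\mu$ be uniform on $B(x,1)$, and let
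\[
\eta(u)=\big(\tfrac23+f(u),\ \tfrac13-f(u)\big),\qquad f(u)=\tfrac13\min(L,1)\min(1,\|u-x\|)^\beta .
\]
Since $H(\eta(u),p)\le3f(u)$, this model belongs to $\mathscr P_C$. Markov's inequality gives
\[
\Prob\big(\|U_{(j)}-x\|^d\le j/(2n)\big)=\Prob\big(\mathrm{Bin}(n,j/(2n))\ge j\big)\le1/2 .
\]
Therefore $\E r_1\ge2/3+c(k/n)^{\beta/d}$ for some $c>0$. Every gate satisfies $\dH(x;\lambda)\ge r_1-1-\tau$, whether or not $y_r=1$. Hence
\[
\E\dH(x;\ls)\ge-1/3-\tau+c(k/n)^{\beta/d}.
\]
A centering takes the same value in this model and in that of \eqref{eq:null}. For small $\tau$, its worst-case error is thus at least $\frac c2(k/n)^{\beta/d}-Kk^{-1/2}$. Combining this with Steps 1 and 2 proves the lower bound in (i). Since $\lambda_\infty\Delta(y^\star)$ is a centering, combining it with Steps 1 and 3 proves the lower bound in (ii).

\head{Step 5: the hard gate.}
Let $U=x$ almost surely and $\eta\equiv p=(1-1/k,1/k)$, and take any $q>0$ with $q_1=1/2$. If $N_2=0$, then $J(1)=\infty$ and $\dH(x;\lh)=0$. If $N_2=1$, then $r=p\ne q$, the gate opens, and $\dH(x;\lh)=1/2-1/k\ge1/4$. Both events have probability at least $1/4$, which proves (iii).

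\end{document}
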